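# An Elementary Proof of Uniform Efficiency for Mixtures of Exponentially Twisted Distributions

Claude

*Autonomous unpublished manuscript*

Let $S_n$ be a sum of $n$ independent, identically distributed light-tailed random variables. Glasserman and Juneja showed that one continuous mixture of exponentially twisted distributions estimates $P(S_n\ge na)$ with relative variance $O(n)$ for all $a$ in an interval $\mathcal A$. Here $\mathcal A$ lies above the mean and inside the range of twisted means, and the mixing density is positive and continuous. Their proof rests on the Bahadur-Rao theorem and Laplace's approximation. We give a self-contained proof that uses neither and treats lattice and nonlattice distributions together. At interior points of $\mathcal A$ it needs no form of the central limit theorem. The proof identifies the exact limit of the relative variance divided by $n$. This shows that the constant in the published theorem needs a correction, and it improves the corrected constant by a factor of at least two.

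*Key words:* rare-event simulation; importance sampling; exponential twisting; random walks

*MSC subject classification:* 65C05, 60F10, 60G50

---

**1. Introduction.** Importance sampling is the usual way to estimate a probability too small for naive simulation. For sums of light-tailed random variables, the usual change of measure is an exponential twist (see, e.g., Sadowsky and Bucklew [10]). A twist is tuned to one threshold, however, whereas applications such as credit risk measurement call for tail probabilities at many thresholds.

Glasserman and Juneja [8] studied this problem for the probabilities $P(S_n\ge na)$, $a\in\mathcal A$, where $S_n$ is a random walk and $\mathcal A$ is an interval of attainable twisted means above the original mean. They proposed drawing the mean of the twisted distribution from a positive continuous density $g$ on $\mathcal A$. Their main result (Theorem 4.1 of [8]) is that the resulting relative variance $R_n(a)$ grows at most linearly. It is stated as

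$$\limsup_{n\to\infty}\frac{R_n(a)}{n}\le\frac{\theta(a)\Lambda''(\theta(a))}{g(a)},\qquad a\in\mathcal A^o, \tag{1}$$

where $\Lambda$ is the log-moment generating function of a summand and $\theta(a)$ is the twist with mean $a$.

The proof in [8], which is the only earlier one we know, evaluates the likelihood ratio by Laplace's approximation and the tail probability by the theorem of Bahadur and Rao [1]. It takes few lines once these are granted. The difficulty lies in the Bahadur-Rao theorem, which rests on Fourier-analytic refinements of the central limit theorem, one for lattice and one for nonlattice distributions. The exponential factors and Gaussian constants produced by the two evaluations then cancel.

We evaluate neither quantity. Instead, we show that averaging over the twist makes $S_n$ locally uniformly distributed, which reduces $R_n(a)/n$ to a ratio of integrals of exponential functions. Local uniformity comes from looking at the covariance between a function of one summand and a function of the sum. Symmetry among the summands gives translation invariance, and differentiating in the twist gives the normalization. The tools are the Chebyshev and Cauchy-Schwarz inequalities, dominated convergence, and Helly's selection theorem.

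The constant in (1) is not correct as printed. Equation (34) of [8] uses $\Lambda''(\theta(a))$ for a curvature that equals $1/\Lambda''(\theta(a))$. With this repaired, the argument there gives the bound $\theta(a)/g(a)$. Under the hypotheses of [8], we prove that $R_n(a)/n$ converges to a limit that is at most $\theta(a)/(2g(a))$, with equality in the nonlattice case. This gives the linear growth rate, the repaired bound, and (1) itself in every case in which (1) is true.

The closest related work is that of Chan and Lai [5], who use continuous mixtures to estimate a single probability. Like them, we bound a mixture from below by restricting it to a shrinking set of twists; their analysis, however, also relies on sharp tail asymptotics. Beh and Morio [4] characterize optimal sampling densities for finitely many expectations. Our local uniformity lemma is an averaged relative of the local limit theorems of Shepp [11] and Stone [12], and we claim novelty only for its proof and its use here. For lattice sums, local limit theorems can also be obtained by extracting a Bernoulli part or by Stein's method (see Szewczak and Weber [13], Barbour et al. [2]). The sources of the individual ideas in our proof are noted in §3.

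Section 2 fixes notation, and §3 proves local uniformity. In §4 we deduce the theorem, revisit the choice of $g$, and treat finite mixtures. Section 5 concludes.

**2. Exponential twisting and relative variance.**

**2.1. Twisted distributions.** Under $P$, let $X_1,X_2,\ldots$ be iid with nondegenerate distribution $F$ and mean $\mu$, and let $S_n=X_1+\cdots+X_n$. We assume that $\Lambda(\theta)=\log E e^{\theta X_1}$ is finite near zero. Let $\Theta^o$ be the interior of its domain, and let $\mathcal H^o$ be the open interval $\Lambda'(\Theta^o)$. For $t\in\mathcal H^o$, define $\theta(t)$ by $\Lambda'(\theta(t))=t$, and put $v(t)=\Lambda''(\theta(t))>0$. Then $\theta'(t)=1/v(t)$, and $\theta(t)>0$ for $t>\mu$.

We index twisted measures by their means. Set

$$\ell_n(t,s)=\exp[\theta(t)s-n\Lambda(\theta(t))].$$

Under $P_t$, the $X_i$ are iid with distribution $\ell_1(t,x)F(dx)$, which has mean $t$ and variance $v(t)$. On the first $n$ variables, $P_t$ has density $\ell_n(t,S_n)$ with respect to $P$. Direct differentiation gives

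$$\frac{\partial}{\partial t}\log \ell_n(t,s)=\frac{s-nt}{v(t)}. \tag{2}$$

**2.2. Relative variance.** If $P^*$ is a sampling measure with likelihood ratio $L=dP/dP^*$, then $L\,I(S_n\ge na)$ is an unbiased estimator of $P(S_n\ge na)$. As in [8], its *relative variance* is

$$R_n(a)=\frac{E_{P^*}[L^2I(S_n\ge na)]}{P(S_n\ge na)^2}=\frac{E[L\,I(S_n\ge na)]}{P(S_n\ge na)^2}. \tag{3}$$

This is at least one. The estimator is *asymptotically efficient* if $n^{-1}\log R_n(a)\to0$.

**2.3. Lattice and nonlattice distributions.** Let $G$ be the closed additive group generated by the differences of points in the support of $F$. Either $G=\mathbb R$ (the nonlattice case) or $G=d\mathbb Z$ for some $d>0$ (the lattice case with span $d$). Let $\lambda$ be Lebesgue measure in the first case and $d$ times counting measure on $d\mathbb Z$ in the second. Every locally finite, translation-invariant measure on $G$ is a multiple of $\lambda$. Fix $x_0$ in the support of $F$, so that $S_n\in nx_0+G$ a.s.

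Below, $c$ and $C$ are positive constants that do not depend on $n$ and may change from line to line. Vague convergence of measures means convergence of the integrals of all continuous functions with compact support.

**3. Local uniformity under a mixture of twists.** For Bernoulli summands, Bayes [3] observed that $\int_0^1P_t(S_n=j)\,dt=1/(n+1)$ for $j=0,\ldots,n$. The following lemma is an asymptotic version of this fact for general $F$.

LEMMA 3.1. *Suppose that $s_n\in nx_0+G$ and $s_n/n\to a\in\mathcal H^o$. For large $n$, let $J_n=\{t:|t-s_n/n|\le n^{-1/3}\}$ and*

$$\nu_n(B)=n\int_{J_n}P_t(S_n-s_n\in B)\,dt.$$

*Then $\nu_n([z,z+1])$ is bounded uniformly in $n$ and $z$, and $\nu_n\to\lambda$ vaguely.*

The plan is borrowed from Feller's proof of the renewal theorem [7, Chap. XI]: select a limit, show that it is translation invariant, and find the constant from an exact identity. Our identity, (5) below, is the standard score function formula, known for Bernoulli variables as the Margulis-Russo formula (Russo [9]). Invariance reflects the near independence of one summand and the sum, a theme of Diaconis and Freedman [6]. Obtaining it from symmetry is in the spirit of the Hewitt-Savage zero-one law.

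PROOF. Write $Y=S_n-s_n$ and $X=X_{n+1}$; these are independent under each $P_t$. Fix a compact interval $J\subset\mathcal H^o$ that contains $J_n$ for all large $n$. Let $h$ be bounded and let $f$ grow at most linearly. Because $Y+X$ is symmetric in $X_1,\ldots,X_{n+1}$,

$$(n+1)\operatorname{Cov}_t\big(f(X),h(Y+X)\big)=\operatorname{Cov}_t\Big(\sum_{i=1}^{n+1}f(X_i),\,h(Y+X)\Big). \tag{4}$$

Differentiating under the expectation with (2), and using (4) with $f(x)=x$, we get

$$\frac{d}{dt}E_th(Y+X)=\frac{n+1}{v(t)}\operatorname{Cov}_t\big(X,h(Y+X)\big). \tag{5}$$

*Step 1: Boundedness.* If $X'$ is a further independent copy of $X$, the covariance in (5) equals

$$\tfrac12E_t\big[(X-X')\big(h(Y+X)-h(Y+X')\big)\big].$$

For nondecreasing $h$, the integrand is nonnegative. Choose $u<u'$ with $P(X\le u)>0$ and $P(X\ge u')>0$. When $h$ is the indicator of $[z+u',\infty)$, the covariance is therefore at least

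$$(u'-u)\,P_t(X\le u)\,P_t(X\ge u')\,P_t(z\le Y<z+u'-u).$$

The first three factors and $1/v(t)$ are bounded away from zero on $J$, while the left side of (5) integrates over $J$ to at most one. Covering a unit interval by intervals of length $u'-u$ gives

$$n\int_JP_t(z\le S_n\le z+1)\,dt\le C\qquad\text{for all } n \text{ and } z. \tag{6}$$

This proves the first assertion. By Helly's selection theorem, it remains to show that if $\nu_n\to\nu$ vaguely along a subsequence, then $\nu=\lambda$. We work along such a subsequence. The measure $\nu$ is carried by $G$ and has uniformly bounded mass on unit intervals.

*Step 2: The limiting covariance.* Let $h$ be continuous, and constant near each of $-\infty$ and $+\infty$. Put $\bar h(x)=\int[h(y+x)-h(y)]\,\nu(dy)$. We claim that

$$n\int_{J_n}\operatorname{Cov}_t\big(f(X),h(Y+X)\big)\,dt\;\longrightarrow\;\operatorname{Cov}_a\big(f(X),\bar h(X)\big). \tag{7}$$

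By independence, the left side equals

$$\int\left(n\int_{J_n}[f(x)-E_tf(X)]\,\ell_1(t,x)\,E_t[h(Y+x)-h(Y)]\,dt\right)F(dx).$$

Fix $x$. The function $y\mapsto h(y+x)-h(y)$ is continuous, is bounded by $2\sup|h|$, and vanishes outside an interval of length $C+|x|$. Hence $n\int_{J_n}E_t[h(Y+x)-h(Y)]\,dt\to\bar h(x)$, and by (6) the same integral with absolute values is at most $C(1+|x|)$. Since $J_n$ shrinks to $a$, the expression in large parentheses tends to $[f(x)-E_af(X)]\ell_1(a,x)\bar h(x)$. It is dominated by $C(1+|x|)^2\sup_{t\in J}\ell_1(t,x)$, which is $F$-integrable because $\theta(J)$ is a compact subset of $\Theta^o$. This proves (7).

*Step 3: Invariance.* Let $h$ be continuous with compact support. Then $\bar h$ is bounded and continuous, and we take $f=\bar h$. The sum in (4) has variance at most $C(n+1)$. By the Cauchy-Schwarz inequality, first under $P_t$ and then in $t$, the left side of (7) is at most

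$$C\int_{J_n}\big((n+1)E_t[h(Y+X)^2]\big)^{1/2}dt\le C|J_n|^{1/2}\Big((n+1)\int_JE_t[h(Y+X)^2]\,dt\Big)^{1/2}$$

in absolute value. The last factor is bounded, by (6) with $n+1$ in place of $n$, and $|J_n|\to0$. Thus $\operatorname{Var}_a\bar h(X)=0$, so $\bar h$ is constant on the support of $F$.

As $h$ was arbitrary, the translates of $\nu$ by any two points of the support coincide. The translations that preserve $\nu$ form a closed group, which must then contain $G$. Hence $\nu=\rho\lambda$ for some $\rho\ge0$.

*Step 4: Normalization.* Take $f(x)=x$ and $h(y)=\min(y^+,1)$. For $x\in x_0+G$,

$$\bar h(x)-\bar h(x_0)=\rho\int[h(y+x)-h(y+x_0)]\,\lambda(dy)=\rho(x-x_0),$$

because the integral or sum telescopes. The right side of (7) is therefore $\rho v(a)$.

The covariances on the left side of (7) are nonnegative. By (5), that side is $v(a)+o(1)$ times the increase of $E_th(Y+X)$ across $J_n$. At the endpoints of $J_n$, the variable $Y+X$ has mean $\pm n^{2/3}+O(1)$ and variance $O(n)$. Chebyshev's inequality shows that the increase tends to one. Hence $\rho=1$. □

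**4. Mixtures of exponentially twisted distributions.**

**4.1. Linear growth of the relative variance.** Given a probability density $g$ on an interval $\mathcal A\subseteq\mathcal H^o$, let $P_g=\int_{\mathcal A}P_t\,g(t)\,dt$. Its likelihood ratio is $L=1/M_n(S_n)$, where

$$M_n(s)=\int_{\mathcal A}\ell_n(t,s)g(t)\,dt.$$

For $a\in\mathcal H^o$ with $a>\mu$, define

$$\kappa(a)=\frac{\int_{[0,\infty)}e^{-2\theta(a)y}\lambda(dy)}{\big(\int_{[0,\infty)}e^{-\theta(a)y}\lambda(dy)\big)^2}=\begin{cases}\theta(a)/2,&G=\mathbb R,\\[2pt] d^{-1}\tanh(\theta(a)d/2),&G=d\mathbb Z.\end{cases}$$

In both cases, $\kappa(a)\le\theta(a)/2$.

THEOREM 4.1. *Let $\mathcal A\subseteq\mathcal H^o\cap(\mu,\infty)$ be an interval, possibly unbounded, and let $g$ be a positive continuous probability density on $\mathcal A$. For every $a\in\mathcal A^o$, the relative variance under $P_g$ satisfies*

$$\lim_{n\to\infty}\frac{R_n(a)}{n}=\frac{\kappa(a)}{g(a)}\le\frac{\theta(a)}{2g(a)}.$$

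*The convergence is uniform on compact subsets of $\mathcal A^o$. In particular, $P_g$ is asymptotically efficient for all $a\in\mathcal A^o$ simultaneously.*

PROOF. Since $\kappa/g$ is continuous, it suffices to show that $R_n(a_n)/n\to\kappa(a)/g(a)$ whenever $a_n\to a\in\mathcal A^o$. Let $s_n$ be the least point of $nx_0+G$ with $s_n\ge na_n$. The events $\{S_n\ge na_n\}$ and $\{S_n\ge s_n\}$ agree a.s. Take $J_n$ and $\nu_n$ from Lemma 3.1, with $n$ so large that $J_n\subset\mathcal A$, and put

$$N_n(s)=\int_{J_n}\ell_n(t,s)\,dt,\qquad w_n(y)=\frac{N_n(s_n)}{N_n(s_n+y)},\qquad q_n(y)=\frac{N_n(s_n+y)}{M_n(s_n+y)}.$$

By definition, $\nu_n(dy)=nN_n(s_n+y)P(S_n-s_n\in dy)$. Substituting this in (3) gives the exact formula

$$\frac{R_n(a_n)}{n}=\frac{\int_{[0,\infty)}q_nw_n^2\,d\nu_n}{\big(\int_{[0,\infty)}w_n\,d\nu_n\big)^2}. \tag{8}$$

Now $1/w_n(y)$ is a weighted average of $e^{\theta(t)y}$ over $t\in J_n$. Hence $w_n(y)\to e^{-\theta(a)y}$ uniformly on bounded sets, and $w_n(y)\le e^{-cy}$ for $y\ge0$. Lemma 3.1 gives

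$$\int_{[0,\infty)}w_n^j\,d\nu_n\longrightarrow\int_{[0,\infty)}e^{-j\theta(a)y}\,\lambda(dy),\qquad j=1,2. \tag{9}$$

Here the bound on unit intervals controls large $y$. The cutoff at zero is harmless, because either $\lambda$ has no atoms or all the measures are carried by $d\mathbb Z$. Since $q_n\le1/\min_{J_n}g\to1/g(a)$, we conclude from (8) and (9) that

$$\limsup_{n\to\infty}\frac{R_n(a_n)}{n}\le\frac{\kappa(a)}{g(a)}.$$

This already proves the corrected theorem of [8].

For equality, it suffices to show that $q_n(y)\to1/g(a)$ uniformly for bounded $y$. Let $s=s_n+y$. By (2), $\ell_n(\cdot,s)$ increases up to $t=s/n$ and decreases afterward. Call its maximum $\ell^*$. Integrating (2) shows that, for $t$ and $s/n$ in a fixed compact subinterval of $\mathcal H^o$,

$$\ell^*e^{-Cn(t-s/n)^2}\le\ell_n(t,s)\le\ell^*e^{-cn(t-s/n)^2}. \tag{10}$$

Thus $N_n(s)\ge c\ell^*/\sqrt n$. Also, $\ell_n(t,s)\le\ell^*e^{-cn^{1/3}}$ at the endpoints of $J_n$, and hence everywhere outside $J_n$. Because $g$ integrates to one and is continuous at $a$, it follows that $M_n(s)=(g(a)+o(1))N_n(s)$. □

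REMARK 4.1 (THE PUBLISHED CONSTANT). By Theorem 4.1, inequality (1) holds exactly when $\kappa(a)\le\theta(a)v(a)$. In the nonlattice case, this means $v(a)\ge1/2$. The extra factor in (1) can also be detected by a change of units. Multiplying the summands by $\epsilon>0$, and rescaling $a$ and $g$ accordingly, leaves $R_n(a)$ and $\theta(a)/g(a)$ unchanged but multiplies the right side of (1) by $\epsilon^2$.

REMARK 4.2 (ENDPOINTS). If $a\in\mathcal A$ is an endpoint of $\mathcal A$, then $R_n(a)/n\to2\kappa(a)/g(a)$. To see this, take $a_n=a$ and replace $J_n$ by $J_n\cap\mathcal A$ in both proofs. The only change is in Step 4, where one endpoint of the interval is now $a$. Under $P_a$, the variable $Y+X$ has bounded mean, so the ordinary central limit theorem gives $E_ah(Y+X)\to1/2$. Hence $\nu_n\to\lambda/2$, which doubles the limit of (8). This is the counterpart of Remark 4.1 of [8].

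**4.2. Choice of mixing density.** For compact $\mathcal A$, the limit in Theorem 4.1 is the same at all interior thresholds exactly when $g$ is proportional to $\kappa$. In the nonlattice case, this gives $g(t)\propto\theta(t)$, in place of the rule $g(t)\propto\theta(t)v(t)$ suggested by (1).

EXAMPLE 4.1. For Gaussian summands with mean zero and variance $\sigma^2$, we have $\theta(t)=t/\sigma^2$, and both rules give $g(t)\propto t$. The limit in Theorem 4.1 is $a/(2\sigma^2g(a))$, whereas the bound in (1) is $a/g(a)$. Thus (1) fails when $\sigma^2<1/2$.

EXAMPLE 4.2. For Bernoulli summands with mean $p$, we have $d=1$ and $e^{\theta(t)}=t(1-p)/[p(1-t)]$. The equalizing density is proportional to

$$\kappa(t)=\frac{t-p}{t+p-2tp}.$$

At $p=1/2$ and $a=3/4$, we get $\kappa(a)=1/2$ and $\theta(a)v(a)=\frac{3}{16}\log3\approx0.21$, so (1) fails here too.

**4.3. Finite mixtures.** Lemma 3.1 also yields the bound on which the analysis of finite mixtures with many components rests in [8], namely inequality (32) there.

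PROPOSITION 4.1. *Let $\mathcal A\subset\mathcal H^o\cap(\mu,\infty)$ be a compact interval of positive length, and fix $D>0$. For each $n$, let $k=k(n)$, and let $t_1,\ldots,t_k\in\mathcal A$ be such that every point of $\mathcal A$ is within $D/k$ of some $t_i$. Then, for every $a\in\mathcal A$ and all large $n$, the relative variance under $k^{-1}\sum_iP_{t_i}$ satisfies*

$$R_n(a)\le Cn\exp(Cn/k^2),$$

*where $C$ depends only on $F$, $\mathcal A$, and $D$.*

PROOF. Use the notation of the preceding proof, with $a_n=a$ and $s=s_n$. The limit (9) involves neither $g$ nor the inclusion $J_n\subset\mathcal A$. For $j=1$, its left side is $nN_n(s_n)P(S_n\ge na)$, and its right side is at least $1/\theta(a)$. By (10), $N_n(s_n)\le C\ell^*/\sqrt n$. Hence, for large $n$,

$$P(S_n\ge na)\ge\frac{c}{\sqrt n\,\ell^*}.$$

Some $t_i$ is within $D/k$ of $a$, and every subinterval of $\mathcal A$ of length $3D/k$ has some $t_i$ in its interior. So at least $ck/\sqrt n$ of the $t_i$ are within $D/k+1/\sqrt n$ of $a$. Since $s_n/n=a+O(1/n)$ and $\theta(t_i)>0$, (10) shows that on $\{S_n\ge s_n\}$,

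$$\frac1L\ge\frac1k\sum_{i=1}^k\ell_n(t_i,s_n)\ge\frac{c\,\ell^*}{\sqrt n}e^{-Cn/k^2}.$$

Substituting the last two displays in (3) completes the proof. □

Such a mixture is therefore asymptotically efficient whenever $k\to\infty$. Its relative variance is polynomially bounded if $k\ge c\sqrt{n/\log n}$, and is $O(n)$ if $k\ge c\sqrt n$. Equally spaced points satisfy the hypothesis. So do the minimax points of [8], because their worst-case penalty is no larger than that of equally spaced points, and the penalty for using $t$ at threshold $a$ lies between positive multiples of $(t-a)^2$.

**5. Concluding remarks.** The relative variance of a continuous mixture can be found without sharp asymptotics for the probability being estimated. The mixture spreads $S_n$ near $na$ like $(g(a)/n)\lambda$, and the likelihood ratio decays like $e^{-\theta(a)y}$ in the overshoot $y$. These two facts determine both the linear growth rate and its constant. Because the argument uses compactness, it gives no rate of convergence. It also uses the independence and symmetry of the summands, so an extension to dependent or nonidentical summands would require substitutes for (4) and (7).
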